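\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Counting stability regions for one complex parameter]{Counting stability regions for one complex parameter: a nearly linear bound for most stability margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P(z,\lambda)$ be a polynomial of degree $t$ in $z$ and of degree $d$ in one complex parameter $\lambda$. The algebro-geometric estimate for the number of regions of its $D$-decomposition has order $(td)^2$. We prove that at most $C_\eps(td)^{1+\eps}\eta^{-\eps}$ Schur stability regions contain a point with stability margin $\eta$. For all radii $r$ outside a set of logarithmic measure $\eta$, the same bound holds for the number of \emph{all} components of the set of parameters whose roots lie in $|z|<r$. In this sense the exponent falls from $2$ to $1$ for affine families of degree $n$, and from $4$ to $2$ for $n\times n$ matrix pencils. We also prove that at most $C_\eps(k+1)td^2(td/\eta)^\eps$ root invariant regions have at most $k$ unstable roots and contain a spherical disc of radius $\eta$. For suitable polynomially small $\eta$, examples attain these bounds up to the $\eps$ in the exponents. At a prescribed radius, the estimates do not control regions whose margin and size are both superpolynomially small.
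\end{abstract}
\maketitle

\section{Introduction}

Consider a linear discrete system $x(\tau+1)=A(\lambda)x(\tau)$ whose matrix depends polynomially on a complex number $\lambda$. More generally, consider a characteristic polynomial $P(z,\lambda)$ of degree $t$ in $z$ and $d$ in $\lambda$. A value of $\lambda$ is stable if all $t$ roots lie in the open unit disc. It has \emph{margin} $\eta$ if their moduli are at most $1-\eta$. A continuous-time family $P(s,\lambda)$ is treated by passing to $(z-1)^tP(\frac{z+1}{z-1},\lambda)$; margins and radii then refer to the variable $z$.

Two cases are of special interest: the affine family $a(z)+\lambda b(z)$ and the matrix pencil $A+\lambda B$. They describe feedback with a complex gain. They also describe networks of identical systems, where $\lambda$ runs over the eigenvalues of the coupling matrix \cite{PC1998,DCH2007}.

Neimark's $D$-decomposition (see \cite{GP2006,GPT2008}) cuts the parameter plane along the curve on which some root has modulus one. The resulting pieces are the root invariant regions. A designer can use only those without unstable roots, the \emph{stability regions}, and would like to know how many of these there can be.

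For an affine family of degree $n$ with real coefficients and a real parameter, the answer is $\lceil n/2\rceil$ \cite{GP2006,BMM2019}. For a complex parameter, the general published estimates that we know count all root invariant regions together. Gryazina and Polyak \cite{GP2006} obtained the bound $(n-1)^2+2$ for affine families, and an example with $(n-1)^2+1$ regions. Vasil'ev \cite{Vas2012} used the theorems of Harnack and B\'ezout to obtain, under a coprimality assumption, the bound $(q^2+q+2)/2$ with $q=2td+2d$. For an $n\times n$ pencil this has order $n^4$. Such degree arguments do not distinguish stable regions from the others.

One special case suggests that stable regions are much rarer. The unstable set of an affine family is the image of $\{|z|\ge1\}$ under $-a/b$. If this map is univalent on $|z|>1$, the image of that domain is a quadrature domain. For quadrature domains, Lee and Makarov \cite{LM2016} proved connectivity bounds that are linear in the order. Their proof iterates the Schwarz reflection, which is single-valued only because of univalence.

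We prove a nearly linear bound for every polynomial family with one complex parameter, at the cost of a factor $\eta^{-\eps}$ for a prescribed margin $\eta$. Theorem \ref{th:margin} says that at most $C_\eps(td)^{1+\eps}\eta^{-\eps}$ stability regions contain a point with margin $\eta$. Theorem \ref{th:most} gives the same bound for all stability regions, however small, provided that the radius of the stability disc avoids a set of logarithmic measure $\eta$. So for most radii the count is nearly linear in the number of coefficients of $P$. Theorem \ref{th:size} uses a lower bound $\eta$ on the size of a region in place of the margin. It bounds the number of such regions with at most $k$ unstable roots by $C_\eps(k+1)td^2(td/\eta)^\eps$. The order $t^2d^2$ of \cite{Vas2012} is reached only when $k$ is comparable to $t$.

The main idea is that holomorphic dependence on $\lambda$ makes the unstable set thick. Along its border it is covered by conformal images of squares, and a union of such fat sets has few holes. This property of fat sets was proved for triangles in \cite{MPSSW1994}. We use Efrat's version for curved sets \cite{Efr2005}, together with the sampling argument of Clarkson and Shor \cite{CS1989}. The replacement of analytic pieces by Taylor polynomials of bounded degree follows Yomdin \cite{Yom1987} and Bombieri and Pila \cite{BP1989}. Most of our work goes into showing that few pieces suffice, uniformly in the coefficients of $P$ and over the whole parameter plane.

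Section 2 contains the estimates and their corollaries. Section 3 gives examples that show the exponents to be sharp.

\section{Estimates for the number of regions in the plane of a complex parameter}

Let $P\neq0$ be a complex polynomial of degree at most $t\ge1$ in $z$ and at most $d\ge1$ in $\lambda$. For fixed $\lambda$ we count $t$ roots, placing the missing ones at $\infty$. Let $\rho(\lambda)$ be their largest modulus, with $\rho(\lambda)=\infty$ if $P(\cdot,\lambda)\equiv0$. Put
$$
S_r=\{\lambda\in\CN:\rho(\lambda)<r\},\qquad
\Gamma=\{\lambda: P(z,\lambda)=0\text{ for some }|z|=1\}.
$$
The stability regions are the components of $S_1$. The root invariant regions are the components of $\CN\setminus\Gamma$.

Throughout, $0<\eps<1$, $0<\eta\le1/2$ and $N=td/\eta$. Constants in $O(\cdot)$ depend only on $\eps$. It suffices to prove our bounds with $N^{C\eps}$ in place of $N^\eps$, where $C$ is absolute.

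In the proofs we replace $P$ by the product of its distinct irreducible factors that involve both variables. To see that this is allowed, note that a factor in $\lambda$ alone removes finitely many points from the regions. A factor in $z$ alone either leaves no region to count or does not change the regions. Discarding factors cannot increase $\rho$, the degrees or the number of unstable roots. If no factor remains, there is at most one region. After the replacement, let $t$ and $d$ be the exact degrees. Adding the point $\lambda=\infty$ does not change the number of regions.

Let $X$ be the normalization of the compactified curve $P=0$. It is a compact Riemann surface, possibly disconnected. On it $z$ is a meromorphic function of degree $d$, and $\lambda$ is one of degree $t$. Neither is constant on any component, and $\Gamma=\lambda(\{|z|=1\})$. The total ramification of each function is at most the degree of the corresponding discriminant, hence at most $2td$.

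We \emph{mark} the ramification points of $z$ and of $\lambda$, and the points where $\lambda\in\{0,1,\infty\}$. For a subset $D$ of the $z$-sphere, let $\nu(D)$ be the sum of the local degrees of $z$ at the marked points over $D$. The total mass of $\nu$ is at most $4td+2td+3t\le9td$.

A \emph{sheet} over a simply connected domain $D$ is a component of $z^{-1}(D)$ without marked points. It projects bijectively onto $D$. On a sheet, $\lambda$ is a holomorphic function $g$ that omits $0$ and $1$, has $g'\ne0$, and takes every value at most $t$ times.

We use a coordinate $x$ given by $z=e^{-ix}$ or by $z=\frac{x+i}{x-i}$. In both cases real $x$ correspond to $|z|=1$, and $\Im x>0$ corresponds to $|z|>1$. The \emph{coordinate of a real segment} $J$ is the increasing affine coordinate $\zeta$ in which $J=[-1,1]$. The \emph{$R$-disc} of $J$ is $\{|\zeta|<R\}$, and $D_J$ denotes its $4$-disc.

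\begin{lemma}\label{lem:sheets}
Let $I$ be a real segment such that $x\mapsto z$ is injective on $D_I$, and let $\ell\geq1$ be an integer. The part of $X$ over $I$ is a union of at most $d+5\ell\nu(D_I)$ arcs with finite pairwise intersections. Each arc lies over a dyadic subsegment $J$ of $I$. Either the arc is contained in a sheet over $D_J$, or $|J|=2^{-\ell}|I|$ and $\nu(D_J)>0$.
\end{lemma}
\begin{proof}
Start with $d$ continuous lifts of $I$ that meet only at ramification points. Bisect every arc over $J$ that is not in a sheet over $D_J$, and repeat for $\ell$ generations.

By the Riemann--Hurwitz formula, a component of degree $m$ over $D_J$ has ramification at least $m-1$. If it contains a marked point, it therefore contributes at least $m$ to $\nu(D_J)$. Thus at most $\nu(D_J)$ arcs over $J$ are bisected. The discs $D_J$ of one generation lie in $D_I$ and cover each point at most five times. Each bisection adds one arc.
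\end{proof}

Call a holomorphic function $g$ on a disc \emph{$\theta$-affine with slope} $c\ne0$ if $|g'/c-1|\le\theta<1$. Then
$$
|g(\zeta)-g(\zeta')-c(\zeta-\zeta')|\le\theta|c||\zeta-\zeta'|.
$$
So $g$ is injective, and the image of a subdisc of radius $u$ contains the disc of radius $(1-\theta)|c|u$ about the image of its centre.

Put $\mu=\lceil1/\eps\rceil$. A \emph{plate} is a set $p(\Pi)$, where $p$ is a polynomial of degree at most $\mu$ that is $\frac1{10}$-affine on $|\zeta|<5$, and $\Pi\subset\{|\zeta|\le3\}$ is a closed rectangle with sides at least $1$. In particular, every square is a plate.

We need the following theorem of Efrat \cite{Efr2005}. A simply connected plane region $O$ is \emph{$(\alpha,\beta)$-covered} if every point of $\partial O$ is a vertex of a triangle in $O$ with angles at least $\alpha$ and sides at least $\beta\operatorname{diam}O$. Take $m$ such regions, for fixed $\alpha,\beta>0$, of constant description complexity, whose boundaries meet pairwise at most $s$ times. Then the boundary of their union has at most $C\lambda_{s+2}(m)\log^2m\log\log m$ vertices for large $m$. Here $\lambda_{s+2}(m)$ is the maximal length of a Davenport--Schinzel sequence of order $s+2$, which is $m^{1+o(1)}$ for fixed $s$ \cite{SA1995}.

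\begin{lemma}\label{lem:count}
Let a compact set $\Gamma_0\subset\CN$ be covered by $m\geq1$ sets $(\Int O_j^+)\setminus O_j^-$, where $O_j^+$ is a plate and $O_j^-$ is a plate or is empty. Let $\lambda_1,\dots,\lambda_M$ lie in distinct components of $\CN\setminus\Gamma_0$. Suppose that none of these points lies in any $O_j^+\setminus\Int O_j^-$, and that each lies in at most $k$ of the plates. Then $M=O((k+1)m^{1+\eps})$.
\end{lemma}
\begin{proof}
The hypotheses survive small independent translations of the plates. So we may assume that their boundaries cross transversally, away from corners, and that no three meet. By B\'ezout's theorem, two boundaries then meet $O(1)$ times.

Each boundary point of $\Pi$ is the vertex of a quarter-disc of radius $1/2$ in $\Pi$. Since $p$ is $\frac1{10}$-affine, plates are $(\alpha,\beta)$-covered with absolute $\alpha,\beta$. Hence the union of any $m'$ of our plates has $O(m'm^\eps)$ vertices.

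Let $V$ be the number of boundary crossings interior to at most $k$ plates. Keep each plate independently with probability $\pi_0=1/(k+2)$. Each of these crossings becomes a vertex of the union with probability at least $\pi_0^2(1-\pi_0)^k\ge \pi_0^2/3$. Thus $\pi_0^2V=O(\pi_0m^{1+\eps})$, that is, $V=O((k+1)m^{1+\eps})$.

The boundaries cut the plane into faces. A face contained in at most $k$ plates either touches one of these $V$ crossings or touches a boundary curve without crossings. So there are at most $4V+4m$ such faces.

A path between two of the given points enters some $(\Int O_j^+)\setminus O_j^-$. It starts outside $O_j^+$ or inside $\Int O_j^-$, so it meets the boundary of a plate. Therefore the points lie in distinct faces.
\end{proof}

The next lemma produces plates. For $0<\delta\le1/4$ put $R=R(\delta)=\lceil C\delta^{-\eps}\rceil$, with $C$ a sufficiently large constant.

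\begin{lemma}\label{lem:taylor}
{\rm(a)} Let $g$ be $\frac1{20}$-affine with slope $c$ on $|\zeta|<R$, and let $p$ be its Taylor polynomial of degree $\mu$ at $0$. Then $|p'-g'|\le\delta|c|/100$ on $|\zeta|\le5$. For $|\zeta|\le4$, each of the values $p(\zeta)$, $g(\zeta)$ is taken by the other function within distance $\delta/10$ of $\zeta$.

{\rm(b)} Let $g$ be $\frac1{20}$-affine on $|\zeta-\zeta_0|<2u$, and let $b\in\R$. Then the image of $\{|\zeta-\zeta_0|\le u,\ \Im\zeta\ge b\}$ is covered by the interiors of $O(\delta^{-2\eps})$ plates that lie in the image of $\{|\zeta-\zeta_0|<2u,\ \Im\zeta\ge b-\delta u\}$.
\end{lemma}
\begin{proof}
(a) Cauchy's estimates give $|p'-g'|\le4(5/R)^\mu|c|\le\delta|c|/100$ on $|\zeta|\le5$. Hence $|p-g|\le\delta|c|/20$ there. Both functions are $\frac1{10}$-affine, so each maps a disc of radius $\delta/10$ over a disc of radius $0.09\delta|c|$.

(b) Tile the half-plane $\Im\zeta\ge b$ by translates of $\frac{u}{4R}([-1,1]\times[0,\frac12])$. Only $O(R^2)$ tiles meet the smaller disc. Rescale each of them to $[-1,1]\times[0,\frac12]$, apply (a), and take the plate $p([-2,2]\times[-\delta,1])$.
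\end{proof}

Call a holomorphic function $h$ \emph{almost constant} on a disc with centre $\zeta_0$ if $h(\zeta_0)\ne0$ and $|h/h(\zeta_0)-1|\le1/100$ on that disc.

\begin{lemma}\label{lem:cut}
Let $h$ be holomorphic on $D_J$ with $|h|\le1$, and let $0<\tau\le1/2$. Then $J$ can be cut into $O(\tau^{-2\eps})$ segments whose $100$-discs lie in $D_J$, so that on each of these discs either $|h|\le\tau$ or $h$ is almost constant.
\end{lemma}
\begin{proof}
Use the coordinate of $J$, and first cut $J$ into $\lceil C\tau^{-\eps}\rceil$ equal parts. For large $C$, on the $100$-disc of each part we have $|h'|\le1$ and $|h-p|\le\tau/1000$, where $p$ is the Taylor polynomial of degree $\mu$ at its midpoint. If $p=0$, this part is finished.

Otherwise bisect repeatedly every segment that has length greater than $10^{-5}\tau$ and has a root of $p$ in its $10^6\mu$-disc. There are $O(\log(1/\tau))$ generations, with $O(1)$ bisections in each.

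Consider the $100$-disc of a final segment. If the segment is short, $h$ differs there from its central value by at most $\tau/1000$. Otherwise $p$ has no root nearby, so it differs from its central value by at most $1/1000$ of that value. In either case, $|h|\le\tau$ on the disc if this central value has modulus at most $\tau/2$. If the modulus is larger, $h$ is almost constant.
\end{proof}

A sheet need not be close to an affine map. The remaining possibility is described by the following lemma.

\begin{lemma}\label{lem:exp}
There is an absolute constant $K\geq1$ with the following properties.

{\rm(a)} Let $g$ be holomorphic with $g'\ne0$ on $|\zeta|<100$. Suppose that $w=g''/g'$ is almost constant and that $\kappa=w(0)$ satisfies $|\kappa|\ge K$. Then $g=\lambda_0+e^\varphi$ on $|\zeta|<20$, where $\lambda_0$ is a constant and $\varphi$ is $\frac1{50}$-affine with slope $\kappa$.

{\rm(b)} If $g$ is the function $\lambda$ on a sheet over $D_J$, then $|g''/g'|=O(t)$ on $|\zeta|\le2$, in the coordinate of $J$.
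\end{lemma}
\begin{proof}
(a) Put $\zeta_0=-50\bar\kappa/|\kappa|$ and $\lambda_0=g(\zeta_0)$. For $|\zeta|<20$, the segment from $\zeta_0$ to $\zeta$ has length at least $30$. Along it, $\log|g'|$ increases at rate at least $|\kappa|/2$. Also $|w'|\le|\kappa|$ there, by Cauchy's estimate. Integration by parts gives
$$
g(\zeta)-\lambda_0=\Big[\frac{g'}{w}\Big]_{\zeta_0}^{\zeta}+\int_{\zeta_0}^\zeta\frac{g'w'}{w^2}
=\frac{g'(\zeta)}{w(\zeta)}\big(1+O(|\kappa|^{-1})\big),
$$
with an absolute constant. For large $K$, the function $g-\lambda_0$ has no zeros in $|\zeta|<20$. Its logarithm $\varphi$ satisfies $\varphi'=w(1+O(|\kappa|^{-1}))$, as required.

(b) In the situation of (a), the image of $\varphi$ contains a disc of radius $19|\kappa|$. So $g$ takes some value at least $|\kappa|$ times. On a sheet this forces $|\kappa|\le t$.

Now let $M$ be the maximum of $(3-|\zeta|)|w(\zeta)|$ on $|\zeta|\le3$. Assume that $M>0$ and that it is attained at $\zeta_1$, and put $u=3-|\zeta_1|$. On $|\zeta-\zeta_1|\le u/2$ we have $|w|\le2|w(\zeta_1)|$. By Schwarz's lemma, $w$ is almost constant on $|\zeta-\zeta_1|<u/600$. Rescaling this disc to radius $100$ gives $|\kappa|=M/60000$. Hence $M\le60000\max(K,t)$.
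\end{proof}

\begin{theorem}\label{th:margin}
Let $P(z,\lambda)\neq0$ have degree at most $t$ in $z$ and at most $d$ in the complex parameter $\lambda$, and let $0<\eta\le1/2$. Then the number of stability regions containing a point with $\rho\le1-\eta$ is at most
$$
C_\eps(td)^{1+\eps}\eta^{-\eps}.
$$
\end{theorem}
\begin{proof}
Choose points $\lambda_1,\dots,\lambda_M$ with $\rho\le1-\eta$, one in each of these regions. We shall separate them by a compact set covered by few plates that contain none of them.

There is a radius $r\in[1-\eta/2,1]$ at distance at least $\eta/(40td)$ from the values of $|z|$ at all marked points. Replace $P$ by $P(rz,\lambda)$. The chosen points still lie in distinct stability regions, and now $\rho(\lambda_a)\le1-\eta/2$. So none of them lies in
$$
W=\lambda(\{|z|>1-\eta/2\}).
$$
Use $z=e^{-ix}$ and put $\delta=\eta/10$. All segments below have length less than $1$. Thus, in the coordinate of any of them, a sheet maps points with $\Im\zeta\ge-3\delta$ into $W$.

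Cut $[0,2\pi]$ into eight equal segments and apply Lemma \ref{lem:sheets} with $\ell=\lceil C\log N\rceil$. For large $C$, no disc of the last generation has a marked point over it. Hence $\Gamma$ is a union of $O(td\log N)$ arcs $g(J)$, each given by a sheet over $D_J$.

Cut each $J$ into four equal parts. By Lemma \ref{lem:exp}(b), we then have $|w|\le C_1t$ on $D_J$, where $w=g''/g'$ and $C_1\ge2$. Apply Lemma \ref{lem:cut} to $w/(C_1t)$ with $\tau=1/(C_1t)$. Passing to the coordinate of a subsegment only decreases $|w|$. We obtain $O(td\,t^{2\eps}\log N)$ arcs, each of one of two kinds.

\emph{First kind: $|w|\le2K$ on the $100$-disc.} Cover the segment by $O(1)$ discs of radius $u=1/(100K)$ centred on it. The function $g$ is $\frac1{20}$-affine on the doubled discs. By Lemma \ref{lem:taylor}(b) with $b=0$, the arc is covered by the interiors of $O(\eta^{-2\eps})$ plates lying in $W$.

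\emph{Second kind: Lemma \ref{lem:exp}(a) applies.} Now $g=\lambda_0+e^\varphi$, and the arc may wind around $\lambda_0$ many times. We enclose it in a set whose boundary involves only a bounded number of turns.

Cut the segment into $R(\delta)$ equal parts, and use the coordinate of one part $J$. On $|\zeta|<R$ the function $\varphi$ is $\frac1{50}$-affine with some slope $c$. Let $p$ be its Taylor polynomial from Lemma \ref{lem:taylor}(a). It is $\frac1{40}$-affine with slope $c$ on $|\zeta|<5$. Put
$$
\tilde g=\lambda_0+e^p,\qquad \Pi=[-2,2]\times[-\delta,1],\qquad G=\tilde g(\Pi).
$$
By that lemma and the openness of $\tilde g$,
\begin{equation}\label{eq:model}
g(J)\subset\Int G,\qquad \tilde g(\{|\zeta|\le4,\ \Im\zeta\ge-2\delta\})\subset W,
\end{equation}
and $\partial G\subset\tilde g(\partial\Pi)$.

We claim that $\partial G$ is covered by the images of $O(1)$ subsegments of $\partial\Pi$, each of length $O(1/|c|)$. Consider one side of $\Pi$. If $\Re p$ is constant on it, then $p$ maps the side onto a vertical segment. By periodicity of the exponential, a subsegment of length at most $7/|c|$ has the same image under $\tilde g$ as the whole side.

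Otherwise, the derivative of $\Re p$ along the side has fewer than $\mu$ zeros. Take a point $\zeta$ of the side at distance more than $20/|c|$ from these zeros and from the corners. Its existence implies $|c|>10$. So the disc $\Delta$ of radius $7/|c|$ about $\zeta$ meets $\partial\Pi$ only in a diameter, and one open half of $\Delta$ lies in $\Int\Pi$.

The preimage under $p$ of the segment $p(\zeta)+i[-2\pi,2\pi]$ is an arc in $\Delta$ on which $\Re p$ is constant. Along the diameter, the derivative of $\Re p$ does not vanish. The arc therefore meets the diameter only at $\zeta$, and crosses it transversally. One end of the arc lies in $\Int\Pi$, and $\tilde g$ has the same value there as at $\zeta$. Hence $\tilde g(\zeta)\in\Int G$, which proves the claim.

Cover the subsegments of the claim by $O(1)$ discs of radius $u=\frac1{200}\min(1,1/|c|)$ centred on $\partial\Pi$. Since $\tilde g'=p'e^p$, the function $\tilde g$ is $\frac1{20}$-affine on the doubled discs. By Lemma \ref{lem:taylor}(b) with $b=-\delta$ and by \eqref{eq:model}, the set $\partial G$ is covered by the interiors of $O(\eta^{-2\eps})$ plates lying in $W$.

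Let $\Gamma_0$ be the union of the arcs of the first kind and of all the sets $\partial G$. A path between two chosen points meets $\Gamma$. So it either meets an arc of the first kind or enters some $G\subset W$ from outside. In both cases it meets $\Gamma_0$. We have covered $\Gamma_0$ by the interiors of
$$
O(td\,t^{2\eps}\eta^{-3\eps}\log N)=O(tdN^{4\eps})
$$
plates containing none of the chosen points. Lemma \ref{lem:count}, with $k=0$ and all $O_j^-$ empty, finishes the proof.
\end{proof}

For most radii, every stability region has a margin that is only polynomially small. This gives a bound with no restriction on the regions counted.

\begin{theorem}\label{th:most}
Let $P$ and $\eta$ be as in Theorem \ref{th:margin}. There is a set $E\subset(0,\infty)$, depending on $P$ and $\eta$, with $\int_E dr/r\le\eta$, such that for every $r\notin E$ the total number of components of $S_r$ is at most
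$$
C_\eps(td)^{1+\eps}\eta^{-\eps}.
$$
\end{theorem}
\begin{proof}
For the reduced polynomial, $\rho$ is a continuous map from the $\lambda$-sphere to $[0,\infty]$. On every component of $\{\rho<r\}$ it attains a minimum, and this is a local minimum of $\rho$. Let $V$ be the set of finite values of $\rho$ at its local minima. Each of them is the minimum of $\rho$ over some disc from a fixed countable base, so $V$ is countable.

Apart from the value at $\lambda=\infty$, the set $V$ is defined by a first-order formula over $\R$. This formula has an absolutely bounded number of variables and polynomials, and the polynomials have degree $O(t+d)$. Quantifier elimination \cite[Theorem 14.16]{BPR2006} replaces such a formula by sign conditions on polynomials whose number and degrees are polynomial in $t+d$. A countable subset of $\R$ described in this way consists of roots of those polynomials. Hence $|V|\le(2td)^C$ with $C$ absolute.

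Put $\eta'=\eta/(2(2td)^C)$, and let $E$ be the union of the intervals $[v,v/(1-\eta')]$ over the positive $v\in V$. Its logarithmic measure is at most $\eta$. If $r\notin E$, every component of $S_r$ contains a point with $\rho<(1-\eta')r$. Apply Theorem \ref{th:margin} to $P(rz,\lambda)$ and $\eta'$.
\end{proof}

We now return to the radius $1$ and measure regions by their size. Let
$$
\chi(a,b)=\frac{2|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}}
$$
be the chordal distance on the $\lambda$-sphere. Marked points may now lie arbitrarily close to the unit circle, so we need a different way to stop the bisection. From here on, $z=\frac{x+i}{x-i}$.

\begin{lemma}\label{lem:arcs}
The part of $X$ over the unit circle is a union of $O(td^2\log N)$ arcs with finite pairwise intersections. Each arc either has a $\lambda$-image of chordal diameter at most $\eta/100$, or lies over a segment $J$ in a sheet over $D_J$.
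\end{lemma}
\begin{proof}
Let $F(x)\in\CN^{d+1}$ be the vector of coefficients of $(x-i)^tP(z,\lambda)$ as a polynomial in $\lambda$. Since $P$ has no factor in $z$ alone, $F$ has degree $t$ and no real zeros. So $\|F(x)\|^2=|q(x)|^2$ on $\R$ for a polynomial $q$ with zeros $c_1,\dots,c_t$ in the lower half-plane. The vector $H=F/q$ has norm one on $\R$.

Bernstein's inequality for rational functions \cite{LMR1995}, transferred to the half-plane, says the following. If $\deg p\le t$ and $|p/q|\le1$ on $\R$, then $|(p/q)'|\le\beta$ on $\R$, where
$$
\beta(x)=\sum_{j=1}^t\frac{2|\Im c_j|}{|x-c_j|^2}.
$$
Applying it to the scalar products of $H$ with unit vectors gives $\|H'\|\le\beta$.

Put $\theta=(\eta/(600d))^d$. We first show that if $\int_L\beta\le\theta$ for an interval $L$, then every lift of $L$ has a $\lambda$-image of diameter at most $\eta/100$. Fix $x_0\in L$. Factor the polynomial with coefficients $H(x_0)$ as $\kappa\prod_{j=1}^d(a_j\lambda-b_j)$, with $|a_j|^2+|b_j|^2=1$. Since $\|H(x_0)\|=1$, we have $|\kappa|\ge2^{-d/2}$. If $\lambda$ is a root of the polynomial $H(x)$ for some $x\in L$, then
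$$
|\kappa|\prod_{j=1}^d\frac{\chi(\lambda,b_j/a_j)}2\le\|H(x)-H(x_0)\|\le\theta.
$$
So $\lambda$ lies within $3\theta^{1/d}$ of one of $d$ fixed points. A connected set of such values has diameter at most $6d\theta^{1/d}=\eta/100$.

Next we show that $\beta$ is negligible outside a few segments. Let $Z$ be the set of all $c_j$ and $\bar c_j$, and put $\sigma(x)=\dist(x,Z)$. Let $\Lambda=Ct^2/\theta$ with $C$ large, so that $\log\Lambda=O(d\log N)$. Call $x\in\R$ \emph{active} if two points of $Z$ lie within $\Lambda\sigma(x)$ of $x$ and are at least $\sigma(x)/\Lambda$ apart.

Let $x$ be inactive, let $a\in Z$ be nearest to $x$, and let $c$ be one of the $c_j$. If $|x-c|\le\Lambda\sigma(x)$, then the pair $c,\bar c$ shows that $|x-c|>2\Lambda|\Im c|$. The integral of the corresponding term of $\beta$ over such $x$ is $O(1/\Lambda)$. Otherwise $|x-a|<|a-c|/(\Lambda-1)$, and the term is at most $4/|a-c|$. This contributes $O(1/\Lambda)$ for each pair $(a,c)$. Thus the integral of $\beta$ over the inactive set is $O(t^2/\Lambda)$, which is at most $\theta$ for large $C$.

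Tile $\R$ by the maximal dyadic segments $I$ with $\dist(I,Z)\ge10|I|$. On each of them $10|I|\le\sigma\le22|I|$, so the discs $D_I$ have bounded overlap. We claim that only $O(t\log\Lambda)$ of these segments contain an active point.

Choose nested sets $Z_j\supset Z_{j+1}$, for all integers $j$, with $Z_j$ a maximal $2^j$-separated subset of $Z$. Put $h=\lceil\log_2(100\Lambda)\rceil$. Suppose that $|I|=2^j$ and that $x\in I$ is active, with nearest point $a\in Z$. Some $b\in Z$ satisfies
$$
\sigma(x)/(2\Lambda)\le|a-b|\le(\Lambda+1)\sigma(x).
$$
The points $a',b'\in Z_{j-h}$ nearest to $a,b$ are distinct and less than $2^{j+h-1}$ apart. Each $a'$ arises from $O(1)$ segments of length $2^j$. If $a'\in Z_{j+h}$, then $b'\notin Z_{j+h}$, and $b'$ determines $a'$. Hence there are $O(|Z_{j-h}|-|Z_{j+h}|)$ such segments of length $2^j$. Summing over $j$ gives $O(ht)$, as claimed.

Apply Lemma \ref{lem:sheets} to these $O(td\log N)$ segments, with $\ell=\lceil\log_2(t/\theta)\rceil=O(d\log N)$. By bounded overlap, $\sum_I\nu(D_I)=O(td)$, so we obtain $O(td^2\log N)$ arcs. Since $\beta\le t/|I|$ on $I$, every segment of the last generation has $\int\beta\le\theta$. The rest of the line consists of $O(td\log N)$ inactive intervals, each with $\int\beta\le\theta$. We take $d$ lifts of the closure of each, including $x=\infty$.
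\end{proof}

\begin{theorem}\label{th:size}
Let $P$ and $\eta$ be as in Theorem \ref{th:margin}, and let $0\le k\le t$. The number of root invariant regions that have at most $k$ unstable roots and contain a chordal disc of radius $\eta$ is at most
$$
C_\eps(k+1)\,td^2\,(td/\eta)^\eps.
$$
\end{theorem}
\begin{proof}
Choose the centre $\lambda_a$ of such a disc in each region. The substitution $\lambda\mapsto1/\lambda$ preserves $\chi$ and the degrees, so it suffices to count centres with $|\lambda_a|\le1$. Their Euclidean distance from $\Gamma$ is at least $\eta/2$.

Let $Q=[-2,2]^2$. The compact set $\Gamma_0=(\Gamma\cap Q)\cup\partial Q$ separates the centres. We cover it as Lemma \ref{lem:count} requires. For $\partial Q$, take $O^+=[-3,3]^2$ and $O^-=[-\frac32,\frac32]^2$.

Call an arc of $\Gamma$ \emph{small} if its Euclidean diameter is at most $\eta/10$. Cover a small arc by a square $O^+$ of side $\eta/4$ centred on it, with $O^-$ empty. This square contains no centre. Every arc of the first type in Lemma \ref{lem:arcs} whose image meets $Q$ is small.

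The other arcs are given by sheets, which omit $0,1,\infty$. By Montel's theorem, their spherical derivatives are bounded by an absolute constant on $|\zeta|\le2$. Cut each segment into $O(1)$ parts, and discard those whose images miss $Q$. We may then assume that $|dg/d\zeta|\le1$ on $D_J$.

Apply Lemma \ref{lem:cut} to $dg/d\zeta$ with $\tau=\eta/20$. Put $\delta=\eta/8$, and cut each resulting segment into $R(\delta)$ equal parts. There are now $m=O(td^2N^{4\eps})$ arcs. Each is either small or satisfies the hypothesis of Lemma \ref{lem:taylor}(a) in its own coordinate, with $|g'|\le1$ and a slope $c$ such that $\eta/30\le|c|\le1$. For an arc of the latter kind, put
$$
O^+=p([-2,2]\times[-\delta,1]),\qquad O^-=p([-\tfrac52,\tfrac52]\times[\delta,\tfrac32]).
$$
By Lemma \ref{lem:taylor}(a), $g(J)\subset(\Int O^+)\setminus O^-$.

If $\lambda_a=g(\zeta)$ with $|\zeta|<4$, then $|\Im\zeta|\ge\eta/2=4\delta$, because $g(\Re\zeta)\in\Gamma$. Every point of $O^+\setminus\Int O^-$ has the form $g(\zeta)$ with $|\zeta|<4$ and $|\Im\zeta|<2\delta$, so it is not a centre. Likewise, a centre in $O^+\cup O^-$ has the form $g(\zeta)$ with $|\zeta|<4$ and $\Im\zeta>0$. In that case the sheet over $D_J$ contains a point $\xi\in X$ with $\lambda(\xi)=\lambda_a$ and $|z(\xi)|>1$. For a given centre there are at most $k$ such points of $X$.

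Fix $\xi$ and count the arcs whose sheets contain it. The slope of such an arc has modulus comparable to $|J|\,|\frac{d\lambda}{dx}(\xi)|$. So $|J|$ lies in one of $O(\log N)$ dyadic ranges. Two sheets containing $\xi$ coincide over the intersection of their discs. Since distinct arcs have finite intersection, their segments $J$ must have disjoint interiors. Each of these segments is within $2|J|$ of $x(\xi)$, so there are $O(1)$ of them in each range.

Thus every centre lies in $O(1+k\log N)$ plates, and Lemma \ref{lem:count} gives the result.
\end{proof}

For $d=1$, Theorems \ref{th:margin}--\ref{th:size} give the following.

\begin{corollary}\label{cor:affine}
Let $a(z)+\lambda b(z)$ have degree $n$, and let $0<\eta\le1/2$. At most $C_\eps n^{1+\eps}\eta^{-\eps}$ stability regions contain either a point with margin $\eta$ or a chordal disc of radius $\eta$. For $r$ outside a set of logarithmic measure $\eta$, the same bound holds for all components of $S_r$.
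\end{corollary}

The characteristic polynomial of $A+\lambda B$ has degree at most $\operatorname{rank}B$ in $\lambda$. This gives the matrix version.

\begin{corollary}\label{cor:matrix}
Let $A,B$ be $n\times n$ matrices with $\operatorname{rank}B=d\ge1$, and let $0<\eta\le1/2$. At most $C_\eps(nd)^{1+\eps}\eta^{-\eps}$ Schur stability regions of $A+\lambda B$ contain a point with margin $\eta$. For $r$ outside a set of logarithmic measure $\eta$, the same bound holds for all components of $S_r$. At most $C_\eps nd^2(n/\eta)^\eps$ stability regions contain a chordal disc of radius $\eta$.
\end{corollary}

For an $n\times n$ matrix whose entries have degree at most $e$ in $\lambda$, the theorems apply with $t=n$ and $d=ne$.

\section{$D$-decompositions with many regions: examples}

In each example $\eta$ is polynomially small, so the factor $\eta^{-\eps}$ does not affect the exponent. The letter $c$ denotes positive absolute constants.

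\begin{example}
This example shows that Theorems \ref{th:margin} and \ref{th:most} are sharp. For large $m=t-1$, put $e=1/(10m)$ and consider
$$
P(z,\lambda)=z^{m+1}-\lambda z^m+z^{m-1}+e.
$$
Its roots satisfy $\lambda=f(z)=z+z^{-1}+ez^{-m}$. The border of the $D$-decomposition is
$$
f(e^{i\theta})=2\cos\theta+e\cos m\theta-ie\sin m\theta .
$$
On $[\pi/6,5\pi/6]$ the real part has derivative at most $-0.9$. So in the strip $|\Re\lambda|\le3/2$ the border consists of two mirror-image graphs, which cross where $\sin m\theta=0$.

For $0<\theta<\pi$, a lens between the graphs on which $\sin m\theta<0$ has winding number $1$. Since $f$ has a pole of order $m$ at $0$, all $m+1$ roots are then stable. At least $ct$ such lenses correspond to $\pi/3\le\theta\le2\pi/3$.

In each of them take the real point corresponding to $\sin m\theta=-1$. Its distance from the border exceeds $e/2$. Since $|f'|\le3$ on $1-1/m\le|z|\le1$, this point has margin $e/6\geq1/(60t)$.

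Now substitute $\lambda^d$ for $\lambda$. Every lens not containing $0$ gives $d$ regions. We obtain at least $ctd$ stability regions with margin $1/(60t)$. Moreover, $S_r$ has at least $ctd$ components for every $r\in(1-1/(60t),1]$.
\end{example}

\begin{example}
The exponent $2$ for pencils in the first two assertions of Corollary \ref{cor:matrix} is also sharp. Let $m$ be large and put $\gamma=m^{-4}$. Define a pencil $M(\lambda)$ of size $n=2m+2$ with diagonal entries
$$
-\gamma+ij\quad(1\le j\le m),\qquad -\gamma+i(\lambda-lm)\quad(0\le l<m),\qquad -\gamma/4\pm i\lambda .
$$
Every entry joining an index of the first group to an index of the second group equals $2\gamma$, in both directions. All other off-diagonal entries vanish.

Because of the last two entries, Hurwitz stability requires $|\Im\lambda|<\gamma/4$. Within this strip, suppose that $\Re\lambda$ is an integer or a half-integer. Group the first $2m$ indices by the imaginary parts of their diagonal entries. Different groups are at least $1/2$ apart. A similarity $I+O(m\gamma)$ removes the couplings between groups, up to an error of norm $O(m^2\gamma^2)=o(\gamma)$. The diagonal blocks are normal, so they determine the eigenvalues up to $o(\gamma)$.

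If $\lambda$ is a real half-integer, all blocks have size one. All eigenvalues then have real part at most $-\gamma/4$. If $\Re\lambda\in\{1,\dots,m^2\}$, then $\Re\lambda=lm+j$ for exactly one pair $(l,j)$. Up to an imaginary scalar, the corresponding block is
$$
\begin{pmatrix}-\gamma&2\gamma\\2\gamma&-\gamma-\Im\lambda\end{pmatrix}.
$$
It has an eigenvalue at least $7\gamma/8$. So the lines $\Re\lambda=1,\dots,m^2$ contain no Hurwitz stable point.

Pass to the discrete-time pencil $I+m^{-9}M(\lambda)$. Its Schur stability implies Hurwitz stability of $M(\lambda)$, so the same lines separate its stability regions. At the half-integers between them, the eigenvalues of $M$ have modulus at most $2m^2$. Hence $\rho^2\le1-m^{-13}/2+4m^{-14}$ there. We obtain $m^2-1\geq cn^2$ regions with margin $m^{-14}$.
\end{example}

\begin{example}
Finally, Theorem \ref{th:size} is sharp for all $0\le k\le t$ when $t\ge2$ and $d$ exceeds an absolute constant. We may assume that $d$ is even and $k\le t-2$. We work in continuous time. For polynomials $r_1,\dots,r_t$ of degree at most $d$, put
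$$
P(s,\lambda)=\prod_{j=1}^t(s-ij)-e\sum_{j=1}^tr_j(\lambda)\prod_{l\ne j}(s-il).
$$
As $e\to0^+$, the roots are $ij+er_j(\lambda)+O(e^2)$, uniformly on compact sets of $\lambda$.

Let $h=\lfloor k/2\rfloor+1$ and $u=1/(100td)$. For $1\le l\le\lfloor t/(2h)\rfloor$, take the two points $p=l/t$ and $p=l/t+u$. To each point attach the $h$ polynomials
$$
-\exp\Big(\frac{i\pi a}{4h}\Big)(\lambda-p)^d,\qquad 1\le a\le h.
$$
These are our $r_j$, and any remaining ones equal $-1$.

Consider the quadrilateral
$$
\theta=\arg(\lambda-l/t)\in[\tfrac\pi6,\tfrac\pi3],\qquad
\theta'=\arg(\lambda-l/t-u)\in[\tfrac{2\pi}3,\tfrac{5\pi}6].
$$
For a point $p$ with another index $l$, the argument of $(\lambda-p)^d$ is within $\pi/8$ of zero on this quadrilateral. So the polynomials attached to $p$ have negative real part there. For the two points with index $l$, the real parts have the signs of
$$
-\cos\big(d\theta+\tfrac{\pi a}{4h}\big)\quad\text{and}\quad-\cos\big(d\theta'+\tfrac{\pi a}{4h}\big).
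$$

In each period of $\theta$, the zeros of the first $h$ functions bound $h$ intervals, of length at least $\pi/(4hd)$, on which at most $h-1$ of them are positive. The same holds for $\theta'$. This gives at least $ch^2d^2$ rectangles in $(\theta,\theta')$ on which at most $2(h-1)\le k$ real parts are positive. Each rectangle has a closed $\lambda$-disc of radius $c(td)^{-2}$ in its interior.

At each boundary point of a slightly larger rectangle, some $\Re r_j$ has the sign opposite to its sign on the disc. For small $e$, the discs therefore lie in distinct root invariant regions. Summing over $l$ gives at least $c(k+1)td^2$ regions with at most $k$ unstable roots, each containing a chordal disc of radius $c(td)^{-2}$.
\end{example}

\section{Conclusions}

For one complex parameter, the number of stability regions with a polynomially small margin is at most $(td)^{1+o(1)}$. The same is true of the total number of stability regions, for all radii outside a set of polynomially small logarithmic measure. Regions of polynomially small size with at most $k$ unstable roots number at most $(k+1)td^2(td)^{o(1)}$. The examples show that these exponents cannot be lowered.

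We have not determined the largest total number of stability regions at one prescribed radius. There our estimates give no control of regions whose margin and inscribed radius are both superpolynomially small in $td$. It remains open whether such regions can raise the exponent above $1$ for affine families.

\begin{thebibliography}{99}

\bibitem{BPR2006} S.~Basu, R.~Pollack, M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BP1989} E.~Bombieri, J.~Pila, The number of integral points on arcs and ovals, \emph{Duke Math. J.} 59 (1989), 337--357.

\bibitem{BMM2019} J.~Bu, A.~Mesbahi, M.~Mesbahi, On topological properties of the set of stabilizing feedback gains, arXiv:1904.08451.

\bibitem{CS1989} K.~L.~Clarkson, P.~W.~Shor, Applications of random sampling in computational geometry, II, \emph{Discrete Comput. Geom.} 4 (1989), 387--421.

\bibitem{DCH2007} Z.~Duan, G.~Chen, L.~Huang, Disconnected synchronized regions of complex dynamical networks, arXiv:0706.2899.

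\bibitem{Efr2005} A.~Efrat, The complexity of the union of $(\alpha,\beta)$-covered objects, \emph{SIAM J. Comput.} 34 (2005), 775--787.

\bibitem{GP2006} E.~N.~Gryazina, B.~T.~Polyak, Stability regions in the parameter space: $D$-decomposition revisited, \emph{Automatica} 42 (2006), 13--26.

\bibitem{GPT2008} E.~N.~Gryazina, B.~T.~Polyak, A.~A.~Tremba, $D$-decomposition technique state-of-the-art, \emph{Autom. Remote Control} 69 (2008), 1991--2026.

\bibitem{LM2016} S.-Y.~Lee, N.~G.~Makarov, Topology of quadrature domains, \emph{J. Amer. Math. Soc.} 29 (2016), 333--369.

\bibitem{LMR1995} X.~Li, R.~N.~Mohapatra, R.~S.~Rodriguez, Bernstein-type inequalities for rational functions with prescribed poles, \emph{J. London Math. Soc.} 51 (1995), 523--531.

\bibitem{MPSSW1994} J.~Matou\v sek, J.~Pach, M.~Sharir, S.~Sifrony, E.~Welzl, Fat triangles determine linearly many holes, \emph{SIAM J. Comput.} 23 (1994), 154--169.

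\bibitem{PC1998} L.~M.~Pecora, T.~L.~Carroll, Master stability functions for synchronized coupled systems, \emph{Phys. Rev. Lett.} 80 (1998), 2109--2112.

\bibitem{SA1995} M.~Sharir, P.~K.~Agarwal, \emph{Davenport--Schinzel Sequences and Their Geometric Applications}, Cambridge University Press, 1995.

\bibitem{Vas2012} O.~O.~Vasil'ev, Counting and computing regions of $D$-decomposition: algebro-geometric approach, arXiv preprint, February 2012.

\bibitem{Yom1987} Y.~Yomdin, Volume growth and entropy, \emph{Israel J. Math.} 57 (1987), 285--300.

\end{thebibliography}

\end{document}
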